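\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{operation}[theorem]{Operation}

\newcommand{\J}{\mathcal{J}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\one}[1]{\boldsymbol{1}_{#1}}
\newcommand{\marg}[2]{{#1}^{\bigtriangledown #2}}
\newcommand{\mess}[2]{M_{#1\rightarrow #2}}

\title{A Simple Junction Tree Architecture Based on Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The junction tree algorithm finds the marginals of a factorised distribution on boolean variables by passing messages between the vertices of a tree. Pasteris's architecture ARCH-2 does this in a time of $\Oh(|C|2^{|C|})$ per vertex $C$, whatever its degree, plus a near-linear time per factor. Its space exceeds that of Shafer-Shenoy propagation by at most a factor linear in the width of the tree. The proof rests on a recursion over sparsely stored transforms, with purpose-built data-structures and searches. This paper gives a short proof that uses ordinary arrays. At each vertex we condition on variables until a full table on the remaining ones is about as large as the input at that vertex, and we solve each conditioned problem with Yates's algorithm. The argument allows zeros, and it removes the extra factor from the space bound.
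\end{abstract}

\section{Introduction}

Given a distribution on boolean variables as a product of factors, the junction tree algorithm finds its single-variable marginals by passing messages along the edges of a tree whose vertices are sets of variables. An \emph{architecture} is a method of computing these messages. The Shafer-Shenoy architecture \cite{SS} stores only factors and messages, but repeats its work at a vertex for every neighbour. The Hugin architecture \cite{JLO} saves time by keeping a table of $2^{|C|}$ numbers for each vertex $C$, although it still goes through this table for each neighbour. Binary join trees \cite{Shenoy} avoid high degrees, at the possible price of much larger messages. Pasteris \cite{Pasteris} gave an architecture, ARCH-1, that runs in Hugin's time and in Shafer-Shenoy's space. His main result is a second architecture, ARCH-2, in which the time attributed to a vertex does not depend on its degree, and whose space is larger by at most a factor linear in the width of the tree. We give a simpler proof of this result, which also shows that the extra factor is unnecessary.

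ARCH-2 attains its time and space bounds together, by a recursion that converts one sparsely stored transform of a product into another. This requires tree-shaped data-structures and procedures for merging them and searching them in step. Since the recursion mixes sums with quotients, zeros also require an extended arithmetic. We treat the two bounds separately. If a full table on a vertex is affordable, then the time bound follows from Yates's algorithm and two one-line identities. If it is not, let $N$ be the number of entries in the factors and incoming messages at the vertex, and fix the values of all but about $\log_2N$ variables. What remains is a problem of the same kind whose full table has about $N$ entries. That table is affordable, and re-reading the input for every setting of the fixed variables costs no more than processing it. This observation replaces the sparse recursion and all of its supporting structures.

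The ingredients come from earlier work. The two identities (Lemma \ref{lem:two}) are forms of Pasteris's Theorems 14 and 18 on his p-dual and m-dual, and our way of charging edges to vertices is also his. The m-dual appears in the work of Smith and Gogate \cite{SG}. The fast transforms are those of Yates \cite{Yates} and of Kennes and Smets \cite{KS}. Conditioning inside a vertex to save space was studied by Dechter \cite{Dechter}. Splitting a ground set so that each run of Yates's algorithm is as large as the input is the idea of the linear-space zeta transform of Bj\"orklund, Husfeldt, Kaski and Koivisto \cite{BHKK} (see also \cite{BK}). Keeping track of zero factors follows Park and Darwiche \cite{PD} and Pasteris \cite{Pasteris}. Our contribution is to apply the splitting to the whole computation at a vertex, so that no transform is ever stored sparsely. Everything needed for the time and space bounds is proved below.

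We use the cost model of \cite{Pasteris}: arithmetic is exact, an arithmetic operation, comparison or memory access has unit cost, and a number occupies one cell.

Section \ref{sec:prelim} fixes notation, and Section \ref{sec:jta} recalls the junction tree algorithm and states the theorem. Section \ref{sec:arch} gives the architecture and its analysis for positive factors. Section \ref{sec:zeros} admits zeros, and Section \ref{sec:impl} explains how the arrays are addressed.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Potentials}

All sets of variables are finite. A boolean assignment to a set $X$ is identified with the subset of variables that it sets to $1$. A \emph{table} on $X$ is a function defined on the subsets of $X$. We write
\[
w(X):=(|X|+1)2^{|X|}.
\]
A \emph{potential} $\Phi$ on $X$ is a table with non-negative real values, and $\sigma(\Phi):=X$ is its \emph{scope}. The potential $\one{X}$ has every entry equal to $1$. The \emph{product} of potentials $\Phi$ on $X$ and $\Psi$ on $X'$ is the potential $Z\mapsto\Phi(Z\cap X)\Psi(Z\cap X')$ on $X\cup X'$. For $D\subseteq X$, the \emph{marginal} of $\Phi$ on $D$ is given by
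\[
\marg{\Phi}{D}(Y):=\sum_{Z\subseteq X:\;Z\cap D=Y}\Phi(Z)\qquad(Y\subseteq D).
\]

\subsection{Factorisations and Junction Trees}

Let $\mathbb{P}$ be a probability distribution on the assignments to a non-empty set $S$. A \emph{factorisation} of $\mathbb{P}$ is a family $\F$ of potentials, called \emph{factors}, whose scopes have union $S$ and whose product is proportional to $\mathbb{P}$.

A \emph{junction tree} on $S$ is a tree $\J$ whose vertices are subsets of $S$, such that for each $x\in S$ the vertices containing $x$ form a non-empty connected subtree. Its \emph{width} is the largest size of a vertex. We write $\Nb(C)$ for the set of neighbours of a vertex $C$, and $\deg(C)$ for their number.

\section{The Junction Tree Algorithm}
\label{sec:jta}

Given a factorisation $\F$ of $\mathbb{P}$, we want the marginal $\rho_x$ of $\mathbb{P}$ on $\{x\}$ for each $x\in S$. It is a theorem of Shafer and Shenoy \cite{SS} that the following algorithm finds them.

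\begin{algorithm}
\label{alg:jta}
{\bf The junction tree algorithm:}
\begin{enumerate}
\item Take a junction tree $\J$ on $S$, with each factor assigned to one vertex that contains its scope. Let $\F(C)$ be the family of factors assigned to $C$.
\item For each vertex $C$ and neighbour $E$, compute the \emph{message} defined recursively by
\begin{equation}
\label{eq:message}
\mess{C}{E}:=\marg{\Bigg[\one{C}\prod_{\Lambda\in\F(C)}\Lambda\prod_{H\in\Nb(C)\setminus\{E\}}\mess{H}{C}\Bigg]}{C\cap E}.
\end{equation}
\item For each $x\in S$ take a vertex $C$ containing $x$, and obtain $\rho_x$ by normalising
\begin{equation}
\label{eq:marginal}
\marg{\Bigg[\one{C}\prod_{\Lambda\in\F(C)}\Lambda\prod_{H\in\Nb(C)}\mess{H}{C}\Bigg]}{\{x\}}.
\end{equation}
\end{enumerate}
\end{algorithm}

In \cite{Pasteris}, Equation \eqref{eq:message} has $\one{C\cap E}$ in place of $\one{C}$. The messages are the same: each $x\in C$ is in the scope of some factor, so by connectedness it is in the scope of a factor in $\F(C)$ or in a neighbour of $C$.

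As in \cite{Pasteris}, the outcome of the first stage is part of the input. The number of entries in the factors and incoming messages at $C$ is
\[
N_C:=\sum_{\Lambda\in\F(C)}2^{|\sigma(\Lambda)|}+\sum_{H\in\Nb(C)}2^{|C\cap H|}.
\]

\begin{theorem}
\label{thm:main}
For any factors, with or without zero entries, all messages $\mess{C}{E}$ and all marginals $\rho_x$ can be computed in a time of
\[
\Oh\Bigg(\sum_{C}w(C)+\sum_{\Lambda\in\F}w(\sigma(\Lambda))\Bigg),
\]
where $C$ ranges over the vertices of $\J$. Apart from the input and the messages, the space used is $\Oh(|S|+\max_CN_C)$.
\end{theorem}

This is the time bound of ARCH-2 \cite[Section 6.5]{Pasteris}. The space bound given there, including an array indexed by $S$, is $\Oh(|S|+\max_C|C|N_C)$. Ours is within a constant factor of the space taken by the factors and messages themselves. For comparison, Hugin propagation and ARCH-1 spend a time of $\Theta((\deg(C)+|\F(C)|)2^{|C|})$ at $C$. The time in Theorem \ref{thm:main} therefore exceeds theirs by at most a factor linear in the width, and it is much smaller when the cost is dominated by large vertices of high degree.

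\section{The Architecture}
\label{sec:arch}

Throughout this section the factors have positive entries, and hence so do the messages. This is used only in the proof of Lemma \ref{lem:full}.

\subsection{Outline}

Equations \eqref{eq:message} and \eqref{eq:marginal} are both instances of multiplying all but one of a list of potentials and marginalising onto the scope of the one left out.

\begin{operation}
\label{op}
The input is a set $C$ and potentials $\Upsilon_1,\dots,\Upsilon_k$, $k\geq1$, whose scopes $D_1,\dots,D_k$ have union $C$. Scopes may be repeated or empty. The output is, for each $i$, the potential $\Theta_i$ on $D_i$ given by
\[
\Theta_i(Y):=\sum_{Z\subseteq C:\;Z\cap D_i=Y}\ \prod_{j\neq i}\Upsilon_j(Z\cap D_j).
\]
We write $N:=\sum_i2^{|D_i|}$ and $W:=\sum_iw(D_i)$. Note that $|C|\leq N\leq W$.
\end{operation}

\begin{algorithm}
\label{alg:outline}
{\bf Outline of the architecture:}\\
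Root $\J$ and set every entry of every stored message to $1$. To \emph{process} a vertex $C$, perform Operation \ref{op} on the factors in $\F(C)$, the stored messages $\mess{H}{C}$ for $H\in\Nb(C)$, and the potentials $\one{\{x\}}$ for $x\in C$. Then store the output corresponding to each $\mess{H}{C}$ as $\mess{C}{H}$.
\begin{enumerate}
\item Inward phase: process all vertices, children before parents.
\item Outward phase: process all vertices, parents before children. In this phase also normalise the output corresponding to each $\one{\{x\}}$ and record it as $\rho_x$.
\end{enumerate}
\end{algorithm}

We check correctness. The output $\Theta_i$ does not depend on $\Upsilon_i$. So, by \eqref{eq:message}, processing $C$ produces the correct $\mess{C}{E}$ provided that the stored messages to $C$ from its other neighbours are correct. By induction from the leaves, the inward phase makes every message to a parent correct. By induction from the root, all messages to $C$ are correct when $C$ is processed in the outward phase. All messages from $C$ are then correct, and the output corresponding to $\one{\{x\}}$ is \eqref{eq:marginal}.

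It remains to perform Operation \ref{op} efficiently. We first do so without economising on space.

\subsection{Working with a Full Table}

Let $G$ be an abelian group with unit-cost operations, written additively. For a table $f$ on $X$ with values in $G$, define the tables
\[
\underline{f}(Y):=\sum_{U\subseteq Y}f(U),\qquad\qquad\overline{f}(Y):=\sum_{Y\subseteq U\subseteq X}f(U).
\]
The next lemma is Yates's algorithm.

\begin{lemma}
\label{lem:yates}
The maps $f\mapsto\underline{f}$ and $f\mapsto\overline{f}$ are bijections. They and their inverses can be computed in place in a time of $\Oh(w(X))$.
\end{lemma}

\begin{proof}
Make one pass for each $x\in X$, adding cell $Y$ to cell $Y\cup\{x\}$ for all $Y\subseteq X\setminus\{x\}$. By induction, after the passes for the elements of $T\subseteq X$, each cell $Y$ holds the sum of the original values $f(U)$ over $Y\setminus T\subseteq U\subseteq Y$. The final table is therefore $\underline{f}$. Each pass is undone by subtracting instead of adding. Replacing every subset by its complement gives the statements about $\overline{f}$.
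\end{proof}

This lets us combine many small tables, or extract many small marginals, with a single transform of a large table. Let $C$, $D_i$, $N$ and $W$ be as in Operation \ref{op}.

\begin{lemma}
\label{lem:two}
Each of the following can be done in a time of $\Oh(w(C)+W)$ and a space of $\Oh(2^{|C|}+N)$:
\begin{enumerate}
\item[(a)] Given tables $f_i$ on $D_i$ with values in $G$, compute the table $Z\mapsto\sum_if_i(Z\cap D_i)$ on $C$.
\item[(b)] Given a potential $\Gamma$ on $C$, compute $\marg{\Gamma}{D_i}$ for every $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Find the tables $g_i$ on $D_i$ with $\underline{g_i}=f_i$. Starting from the zero table $g$ on $C$, add $g_i(U)$ to $g(U)$ for every $i$ and every $U\subseteq D_i$. Then compute $\underline{g}$, which is the required table because
\[
\underline{g}(Z)=\sum_i\sum_{U\subseteq Z\cap D_i}g_i(U)=\sum_if_i(Z\cap D_i).
\]
(b) If $U\subseteq D_i$, then a set $Z\subseteq C$ contains $U$ exactly when $Z\cap D_i$ does. Grouping the sets $Z$ by $Y=Z\cap D_i$ gives
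\[
\overline{\Gamma}(U)=\sum_{U\subseteq Y\subseteq D_i}\marg{\Gamma}{D_i}(Y)=\overline{\marg{\Gamma}{D_i}}(U).
\]
So compute $\overline{\Gamma}$ once and, for each $i$, copy out its entries at the subsets of $D_i$ and invert the transform on $D_i$.

Each part uses Lemma \ref{lem:yates} once on $C$ and once on each $D_i$. It also moves $2^{|D_i|}$ entries for each $i$, at a cost of $\Oh(|D_i|+1)$ per entry (see Section \ref{sec:impl}).
\end{proof}

\begin{lemma}
\label{lem:full}
Operation \ref{op} can be performed in a time of $\Oh(w(C)+W)$ and a space of $\Oh(2^{|C|}+N)$.
\end{lemma}

\begin{proof}
Compute $\Gamma:=\prod_i\Upsilon_i$ by Lemma \ref{lem:two}(a), with $G$ the positive reals under multiplication. Compute its marginals by Lemma \ref{lem:two}(b). Then $\Theta_i(Y)=\marg{\Gamma}{D_i}(Y)/\Upsilon_i(Y)$.
\end{proof}

\subsection{Conditioning}

We now remove the term $2^{|C|}$ from the space, using Lemma \ref{lem:full} only through its statement.

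\begin{algorithm}
\label{alg:cond}
{\bf Performing Operation \ref{op}:}
\begin{enumerate}
\item Choose any $B\subseteq C$ with $|B|=\min\{|C|,\lceil\log_2N\rceil\}$, and put $A:=C\setminus B$. For each $i$, let $h_i$ be the zero table on $D_i$.
\item For each $P\subseteq A$ in turn, run the following \emph{round}:
\begin{enumerate}
\item For each $i$, form the potential $\Upsilon_i^P(V):=\Upsilon_i((P\cap D_i)\cup V)$ on $D_i\cap B$.
\item Use Lemma \ref{lem:full} to perform Operation \ref{op} on $B$ and $\Upsilon_1^P,\dots,\Upsilon_k^P$. Call the outputs $\Theta_i^P$.
\item For each $i$ and each $V\subseteq D_i\cap B$, add $\Theta_i^P(V)$ to $h_i((P\cap D_i)\cup V)$.
\end{enumerate}
\item Return $h_1,\dots,h_k$.
\end{enumerate}
\end{algorithm}

\begin{lemma}
\label{lem:cond}
Algorithm \ref{alg:cond} performs Operation \ref{op} in a time of $\Oh(w(C)+W)$ and a space of $\Oh(N)$.
\end{lemma}

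\begin{proof}
Write each $Z\subseteq C$ as $P\cup Q$ with $P\subseteq A$ and $Q\subseteq B$. Then $\Upsilon_j(Z\cap D_j)=\Upsilon_j^P(Q\cap D_j)$. Also, $Z\cap D_i=Y$ holds exactly when $P\cap D_i=Y\cap A$ and $Q\cap D_i=Y\cap B$. Summing over $Q$ first,
\[
\Theta_i(Y)=\sum_{P\subseteq A:\;P\cap D_i=Y\cap A}\Theta_i^P(Y\cap B)=h_i(Y).
\]

The rounds reuse the same memory and $2^{|B|}<2N$, so the space is $\Oh(N)$.

A round takes a time of $\Oh(w(B)+W)$. If $B=C$ then there is only one round. Otherwise $N\leq2^{|B|}$, so $|D_i|\leq|B|$ for all $i$, and hence $W\leq(|B|+1)N\leq w(B)$. The $2^{|A|}$ rounds then take a total time of
\[
\Oh\big(2^{|A|}w(B)\big)=\Oh\big((|B|+1)2^{|C|}\big)\subseteq\Oh(w(C)).\qedhere
\]
\end{proof}

\subsection{Time and Space Complexity}

\begin{proof}[Proof of Theorem \ref{thm:main} for positive factors]
Run Algorithm \ref{alg:outline}, performing Operation \ref{op} by Algorithm \ref{alg:cond}. At a vertex $C$ we have $N=N_C+2|C|$, so Lemma \ref{lem:cond} gives the space bound. Each vertex $C$ is processed twice, each time at a cost of
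\[
\Oh\Bigg(w(C)+\sum_{\Lambda\in\F(C)}w(\sigma(\Lambda))+\sum_{H\in\Nb(C)}w(C\cap H)\Bigg).
\]
This also covers initialising its messages. Now sum over $C$. Each factor appears once. An edge between a vertex $C$ and its child $H$ appears twice, and $w(C\cap H)\leq w(H)$. Since a vertex has at most one parent, the edges contribute $\Oh(\sum_Hw(H))$ in total.
\end{proof}

\section{Incorporating Zeros}
\label{sec:zeros}

To complete the proof of Theorem \ref{thm:main} we need only prove Lemma \ref{lem:full} for non-negative potentials.

Let $e_i(Y):=1$ if $\Upsilon_i(Y)=0$ and $e_i(Y):=0$ otherwise. The potential $\Upsilon_i^*(Y):=\Upsilon_i(Y)+e_i(Y)$ is positive. Apply Lemma \ref{lem:two}(a) to the positive reals under multiplication and to the integers under addition, obtaining
\[
\Gamma^*(Z):=\prod_i\Upsilon_i^*(Z\cap D_i),\qquad\qquad e(Z):=\sum_ie_i(Z\cap D_i).
\]
For $t\in\{0,1\}$, let $\Gamma_t(Z):=\Gamma^*(Z)$ if $e(Z)=t$ and $\Gamma_t(Z):=0$ otherwise.

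Fix $i$ and $Y\subseteq D_i$, and put $t:=e_i(Y)$. When $Z\cap D_i=Y$, the product $\prod_{j\neq i}\Upsilon_j(Z\cap D_j)$ has exactly $e(Z)-t$ zero terms. It is therefore $\Gamma^*(Z)/\Upsilon_i^*(Y)$ if $e(Z)=t$, and zero otherwise. Summing over these $Z$ gives
\[
\Theta_i(Y)=\marg{\Gamma_t}{D_i}(Y)\big/\Upsilon_i^*(Y).
\]
Applying Lemma \ref{lem:two}(b) to $\Gamma_0$ and to $\Gamma_1$ thus yields every $\Theta_i$ within the stated bounds. \qed

\section{Implementation Details}
\label{sec:impl}

A table on $X$ consists of a list $x_0,x_1,\dots$ of the elements of $X$ and an array, in which the entry for $Y$ has address $\sum_{x_r\in Y}2^r$. (The binary trees used for potentials in \cite{Pasteris} become such arrays, in linear time, by reading their leaves from left to right.) The pass for $x_r$ in Lemma \ref{lem:yates} combines cells at distance $2^r$, in constant time per cell.

We keep one array indexed by $S$. While $C$ is processed, it records for each $x\in C$ whether $x\in B$. If so, it holds the power of two that represents $x$ in tables on $B$. If not, it holds a bit saying whether $x\in P$. Setting up these records, or advancing $P$ as a binary counter, takes a time of $\Oh(|C|+1)\subseteq\Oh(W)$. Whenever Algorithm \ref{alg:cond} or its calls to Lemma \ref{lem:two} move an entry between tables on different sets, that entry is indexed by a subset of some $D_i$. Its addresses are found by scanning the list of $D_i$, in a time of $\Oh(|D_i|+1)$. All such moves in a round therefore cost $\Oh(W)$, as claimed. No table used in the operation has more than $2N$ entries.

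The sets $C\cap H$, for the children $H$ of $C$, are found by marking $C$ in the same array and scanning each $H$. Over the whole tree this takes a time of $\Oh(\sum_C(|C|+1))$. With the tree stored by parent, child and sibling pointers, both phases of Algorithm \ref{alg:outline} traverse it in linear time and constant extra space.

\section{Conclusion}

We have proved the time bound of ARCH-2 within a constant factor of the space of Shafer-Shenoy propagation, for all non-negative factors. Yates's algorithm supplies the speed when a full table fits in memory, and conditioning on all but logarithmically many variables makes it fit at no asymptotic cost in time.

\begin{thebibliography}{99}

\bibitem{BHKK}
A.~Bj\"orklund, T.~Husfeldt, P.~Kaski and M.~Koivisto.
\newblock Covering and packing in linear space.
\newblock \emph{Information Processing Letters} 111 (2011), 1033--1036.

\bibitem{BK}
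A.~Bj\"orklund and P.~Kaski.
\newblock How proofs are prepared at Camelot.
\newblock In \emph{Proceedings of PODC}, 2016. arXiv:1602.01295.

\bibitem{Dechter}
R.~Dechter.
\newblock Topological parameters for time-space tradeoff.
\newblock In \emph{Proceedings of UAI}, 1996. arXiv:1302.3573.

\bibitem{JLO}
F.V.~Jensen, S.L.~Lauritzen and K.G.~Olesen.
\newblock Bayesian updating in causal probabilistic networks by local computations.
\newblock \emph{Computational Statistics Quarterly} 4 (1990), 269--282.

\bibitem{KS}
R.~Kennes and P.~Smets.
\newblock Computational aspects of the M\"obius transform.
\newblock In \emph{Proceedings of UAI}, 1990. arXiv:1304.1122.

\bibitem{PD}
J.D.~Park and A.~Darwiche.
\newblock Morphing the Hugin and Shenoy-Shafer architectures.
\newblock In \emph{Proceedings of ECSQARU}, 2003, 149--160.

\bibitem{Pasteris}
S.~Pasteris.
\newblock A time and space efficient junction tree architecture.
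\newblock arXiv:1308.0187, 2013.

\bibitem{SS}
G.R.~Shafer and P.P.~Shenoy.
\newblock Probability propagation.
\newblock \emph{Annals of Mathematics and Artificial Intelligence} 2 (1990), 327--351.

\bibitem{Shenoy}
P.P.~Shenoy.
\newblock Binary join trees for computing marginals in the Shenoy-Shafer architecture.
\newblock \emph{International Journal of Approximate Reasoning} 17 (1997), 239--263.

\bibitem{SG}
D.~Smith and V.~Gogate.
\newblock The inclusion-exclusion rule and its application to the junction tree algorithm.
\newblock In \emph{Proceedings of IJCAI}, 2013, 2568--2575.

\bibitem{Yates}
F.~Yates.
\newblock \emph{The Design and Analysis of Factorial Experiments}.
\newblock Imperial Bureau of Soil Science, Harpenden, 1937.

\end{thebibliography}
\end{document}
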